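\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inertial Manifolds Created by an Arbitrarily Weak Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the frequency inequality, which guarantees inertial manifolds for delay equations, can be enforced by a small change of the linear part. Consider a retarded equation in $\R^n$ with a globally Lipschitz right-hand side and delays not exceeding $\sigma$. Neither $\sigma$ nor the Lipschitz constant is assumed to be small. For any $\tau>\sigma$ and small $\eps>0$ we construct a smooth scalar kernel on $[-\tau,-\sigma]$, with $L_1$-norm at most $\eps$, such that adding the corresponding distributed delay produces an inertial manifold of dimension at most $n\eps^{-\sigma/(\tau-\sigma)-o(1)}$. Moreover, a Baire generic kernel in $L_1(-\tau,0)$ produces inertial manifolds for all such equations simultaneously. A scalar example shows that, for normally hyperbolic manifolds, the exponent $\sigma/(\tau-\sigma)$ is optimal, the condition $\tau>\sigma$ cannot be dropped, and the result does not extend to neutral equations. The construction also applies to semilinear parabolic equations with a globally Lipschitz nonlinearity and a self-adjoint linear part with compact resolvent. There an arbitrarily small delayed feedback of finite rank replaces the Spectral Gap Condition.
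\end{abstract}

\tableofcontents

\section{Introduction}

We first fix the setting and state the results, and then compare them with earlier work. Let $\tau>0$ and let $\E=C([-\tau,0];\R^n)$ carry the supremum norm $\|\cdot\|$. For $0\le\sigma\le\tau$ and $\Lambda>0$, denote by $\Lip(\sigma,\Lambda)$ the class of maps $f\colon\E\to\R^n$ such that
\begin{equation}\label{eq:lip}
|f(\phi_1)-f(\phi_2)|\le\Lambda\max_{-\sigma\le\theta\le0}|\phi_1(\theta)-\phi_2(\theta)|\quad\text{for all }\phi_1,\phi_2\in\E .
\end{equation}
Thus $f$ involves only delays up to $\sigma$. Given a real scalar kernel $k\in L_1(-\tau,0)$, we study the equation
\begin{equation}\label{eq:main}
\dot x(t)=f(x_t)+\int_{-\tau}^0k(\theta)x(t+\theta)\,d\theta ,
\end{equation}
where $x_t(\theta)=x(t+\theta)$. The characteristic function of its linear part is
\[
\Delta_k(p)=p-\int_{-\tau}^0k(\theta)e^{p\theta}\,d\theta .
\]

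Let $\varphi^t$ be a semiflow in $\E$. We call $\mathfrak A\subset\E$ an \emph{inertial manifold} of dimension $j$ with exponent $\nu>0$ if it has the following properties.
\begin{description}
\item[(IM1)] $\mathfrak A=\Phi(\Pi\E)$, where $\Pi$ is a bounded projector of rank $j$ and $\Phi\colon\Pi\E\to\E$ is a Lipschitz map with $\Pi\Phi(\zeta)=\zeta$.
\item[(IM2)] Each $\varphi^t$ restricts to a bi-Lipschitz map of $\mathfrak A$ onto itself.
\item[(IM3)] There is $C>0$ such that for each $v\in\E$ there is $v^*\in\mathfrak A$ with
\[
\|\varphi^t(v)-\varphi^t(v^*)\|\le C(1+\|v\|)e^{-\nu t}\quad\text{for }t\ge0 .
\]
\end{description}
We call $\mathfrak A$ \emph{normally hyperbolic} if, in addition, the following holds.
\begin{description}
\item[(NH)] The maps $\Phi$ and $\varphi^t$ are of class $C^1$. The tangent spaces $\mathcal T_v$ of $\mathfrak A$ have closed complements $\mathcal N_v$ with $D\varphi^t(v)\mathcal N_v\subset\mathcal N_{\varphi^t(v)}$, and there are $C,\delta>0$ such that
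\[
\big\|D\varphi^t(v)|_{\mathcal N_v}\big\|\cdot\max\Big\{1,\big\|(D\varphi^t(v)|_{\mathcal T_v})^{-1}\big\|\Big\}\le Ce^{-\delta t}\quad\text{for }v\in\mathfrak A,\ t\ge0 .
\]
\end{description}

Our question comes from the paper of M.M.~Anikushin \cite{AnikushinFT}. Its retarded equations have
\begin{equation}\label{eq:lure}
f(\phi)=\widetilde A\phi+\widetilde BF(\widetilde C\phi),
\end{equation}
where $\widetilde A\colon\E\to\R^n$ and $\widetilde C\colon\E\to\R^{n'}$ are bounded linear operators, $\widetilde B$ is a matrix and $F$ has Lipschitz constant $\Lambda_F$. Let $\widetilde A_p$ and $\widetilde C_p$ be the matrices $u\mapsto\widetilde A(e^{p\cdot}u)$ and $u\mapsto\widetilde C(e^{p\cdot}u)$. The transfer function of \eqref{eq:main} is then $W_k(p)=\widetilde C_p(\widetilde A_p-\Delta_k(p)I)^{-1}\widetilde B$. In \cite{AnikushinFT,AnikushinGeom}, quadratic Lyapunov functionals and inertial manifolds are obtained from the \emph{frequency inequality}
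\begin{equation}\label{eq:freq}
\sup_{\omega\in\R}\|W_k(-\nu+i\omega)\|<\Lambda_F^{-1},
\end{equation}
which must hold on a line $\re p=-\nu<0$ free of characteristic roots.

This looks like a severe restriction. For $\dot x(t)=F(x(t-\sigma))$ it can be satisfied only if $e\sigma\Lambda_F<1$. We therefore ask how far a given equation is from one that satisfies \eqref{eq:freq}, or from one that has an inertial manifold. The distance turns out to be zero, provided that the memory may be lengthened by any positive amount.

\begin{theorem}\label{th:main}
Let $0\le\sigma<\tau$, $\Lambda>0$ and $\beta>\sigma/(\tau-\sigma)$. For every sufficiently small $\eps>0$ there are a kernel $k\in C_c^\infty(-\tau,-\sigma)$ with $\|k\|_{L_1}\le\eps$ and a number $\eps'>0$ with the following property. For all $n$ and all $f\in\Lip(\sigma,\Lambda)+\Lip(\tau,\eps')$, equation \eqref{eq:main} has an inertial manifold of dimension at most $n\eps^{-\beta}$. It is normally hyperbolic if $f$ is of class $C^1$.
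\end{theorem}

In particular, consider the space of all globally Lipschitz $f$ whose maximal delay is less than $\tau$, with the norm $|f(0)|+\Lip f$. In this space, the set of $f$ for which $\dot x=f(x_t)$ has an inertial manifold \emph{contains an open and dense subset}.

The kernel can even be chosen independently of $\sigma$ and $\Lambda$.

\begin{theorem}\label{th:generic}
There is a dense $G_\delta$-set $\mathcal R\subset L_1(-\tau,0)$ such that the following holds for all $k\in\mathcal R$, all $n$ and all $\sigma<\tau$.

1) For every $\Lambda>0$ and $f\in\Lip(\sigma,\Lambda)$, equation \eqref{eq:main} has inertial manifolds with arbitrarily large exponents. They are normally hyperbolic if $f$ is of class $C^1$.

2) If $\widetilde A$ and $\widetilde C$ involve only delays up to $\sigma$, then for every $\widetilde B$ and $\Lambda_F>0$ there are arbitrarily large $\nu$ such that the line $\re p=-\nu$ is free of characteristic roots and \eqref{eq:freq} holds.
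\end{theorem}

The limits of this phenomenon can be seen in the scalar equation
\begin{equation}\label{eq:sine}
\frac{d}{dt}\big[x(t)-c\,x(t-\sigma)\big]=\Lambda\sin x(t-\sigma)+r(x_t),
\end{equation}
where the perturbation $r$ is allowed to be nonlinear.

\begin{theorem}\label{th:sharp}
Let $0<\sigma\le\tau$, $e\sigma\Lambda>1$ and $0\le c<1$. There are $\eps_0,c_0>0$ such that the following holds for $0<\eps<\eps_0$ and every $r\in\Lip(\tau,\eps)$ of class $C^1$ with $|r(0)|\le\eps$.

1) If $c=0$ and $\sigma<\tau$, then every normally hyperbolic inertial manifold of \eqref{eq:sine} has dimension at least $c_0\eps^{-\sigma/(\tau-\sigma)}$.

2) If $c>0$ or $\sigma=\tau$, then \eqref{eq:sine} has no normally hyperbolic inertial manifold.
\end{theorem}

Together with Theorem \ref{th:main}, item 1) shows that the least dimension attainable by perturbations of size $\eps$ in this example is $\eps^{-\sigma/(\tau-\sigma)+o(1)}$.

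The same kernels work for parabolic problems. Let $A\ge0$ be a self-adjoint operator with compact resolvent in a real Hilbert space $\X$. For $\alpha\in[0,1)$, let $\X_\alpha$ be the domain of $(I+A)^\alpha$ with the norm $|x|_\alpha=|(I+A)^\alpha x|$. Let $P_\lambda$ be the spectral projector of $A$ for the interval $[0,\lambda]$, and let $N(\lambda)$ be its rank. We now take $\E=C([-\tau,0];\X_\alpha)$ and $f\colon\E\to\X$, and use $|\cdot|_\alpha$ on the right-hand side of \eqref{eq:lip}. Consider mild solutions of
\begin{equation}\label{eq:par}
\dot x(t)+Ax(t)=f(x_t)+\int_{-\tau}^0k(\theta)P_\lambda x(t+\theta)\,d\theta .
\end{equation}

\begin{theorem}\label{th:par}
Let $0\le\sigma<(1-\alpha)\tau$ and $\Lambda>0$. For every sufficiently small $\eps>0$ there are $\lambda\ge2$ and $k\in C_c^\infty(-\tau,-\sigma)$ with $\|k\|_{L_1}\le\eps$ such that, for all $f\in\Lip(\sigma,\Lambda)$, equation \eqref{eq:par} has an inertial manifold of dimension at most $CN(\lambda)\lambda\ln\lambda$. It is normally hyperbolic if $f$ is of class $C^1$. If $\sigma=0$, then $\lambda\le C\ln(1/\eps)$. Here $C$ depends only on $\alpha,\sigma,\tau$ and $\Lambda$.
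\end{theorem}

\begin{example}[Navier--Stokes equations]
Let $A$ be the Stokes operator on the two-dimensional torus and let $\alpha\in(1/2,1)$. The convective term is a bounded quadratic map from $\X_\alpha$ to $\X$. After a smooth cut-off outside an arbitrary ball of $\X_\alpha$, it is globally Lipschitz, with $\sigma=0$. Also $N(\lambda)=O(\lambda)$. Fix the viscosity, a stationary force in $\X$, the cut-off and any $\tau>0$. Then a delayed feedback of finite rank and norm at most $\eps$ gives the truncated equation a normally hyperbolic inertial manifold of dimension $O(\ln^2(1/\eps)\ln\ln(1/\eps))$.
\end{example}

Let us turn to related work. Inertial manifolds of dimension $n$ for small delays go back to Yu.A.~Ryabov \cite{Ryabov} and R.D.~Driver \cite{Driver}. They were studied further by C.~Chicone \cite{Chicone} and, for neutral equations, by S.~Chen and J.~Shen \cite{ChenShen}. Conditions of the type \eqref{eq:freq} were used by R.A.~Smith \cite{Smith} and M.~Miklav\v{c}i\v{c} \cite{Miklavcic}, and the theory in \cite{AnikushinFT,AnikushinGeom} allows manifolds of any finite dimension. More recently, G.~Buza and G.~Haller \cite{BuzaHaller} obtained inertial manifolds for delay equations whose Lipschitz constant is small compared with a spectral gap. All these results impose a quantitative relation between the nonlinearity and a given linear part. We are not aware of an earlier density or genericity theorem for inertial manifolds of delay equations.

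For parabolic equations, we refer to the survey of S.~Zelik \cite{Zelik} for the Spectral Gap Condition and for counterexamples in its absence. Equations with delay were treated under such a condition by L.~Boutet de Monvel, I.D.~Chueshov and A.V.~Rezounenko \cite{BCR}. The work closest to Theorem \ref{th:par} is that of C.~Kuehn and J.-E.~Sulzbach \cite{KuehnSulzbach}, who create a gap by adding $\eps^{-1}(I-P_\lambda)$ to $A$, with $\lambda$ of order $\eps^{-2}$. Their modification involves no delay and is small on regular states, but its norm as an operator in $\X$ tends to infinity. Ours tends to zero in operator norm, at the price of working in a space of histories. The past was also used to avoid gap conditions by A.~Debussche and R.~Temam \cite{DT}. Their inertial manifolds with delay involve past values of the high modes and do not give a finite-dimensional reduction.

Theorem \ref{th:sharp} uses the parity obstruction at two equilibria, known for parabolic equations from the work of A.V.~Romanov \cite{Romanov}; see also J.~Mallet-Paret, G.R.~Sell and Z.~Shao \cite{MSS}. We make this obstruction quantitative.

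The mechanism behind our existence theorems is as follows. On the line $\re p=-\nu$, a term with delay $T$ is amplified by $e^{\nu T}$. So a tiny term with $T>\sigma$ dominates $f$ when $\nu$ is large. A single discrete delay is nevertheless not enough. Indeed, on every such line there is a point $p=-\nu+i\omega$ where $\eps e^{-pT}=i|\eps|e^{\nu T}$ and $|\omega-|\eps|e^{\nu T}|\le\pi/T$. At this point $|p-\eps e^{-pT}|\le\nu+\pi/T$, whereas we need a lower bound exceeding $\Lambda e^{\nu\sigma}$. We therefore use a kernel that acts on the line as a delayed low-pass filter with a sharp edge. The modulus of its symbol drops from well above $|p|$ to well below $|p|$ within a bounded number of rotations, and the phase at the crossing is tuned to avoid cancellation.

The kernel is constructed in Section \ref{sec:kernel}. In Section \ref{sec:im} we establish a version of \eqref{eq:freq} suited to the supremum norm and prove Theorems \ref{th:main}, \ref{th:generic} and \ref{th:par}. Section \ref{sec:sharp} contains the proof of Theorem \ref{th:sharp}, and Section \ref{sec:disc} collects some open questions.

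\section{Kernels with a sharp frequency cut-off}\label{sec:kernel}

Let $\mathcal B$ be the Banach algebra of Fourier transforms $u(\omega)=\int e^{-i\omega t}\,\mathfrak m(dt)$ of finite complex measures on $\R$. Its norm $\|u\|_*$ is the total variation of $\mathfrak m$. Let $\mathcal A\subset\mathcal B$ be the closed ideal of transforms of $L_1$-functions. The norm $\|\cdot\|_*$ dominates the supremum norm. It is invariant under invertible affine changes of $\omega$, complex conjugation and multiplication by $e^{i\omega T}$. By the Cauchy--Schwarz inequality and the Plancherel theorem, $W^{1,2}(\R)$ embeds continuously into $\mathcal A$.

\subsection{Inversion of the symbol}

Fix $a\in(0,\tau)$ and put $T=(\tau+a)/2$ and $h=(\tau-a)/2$. Constants in this section depend only on $a$, $\tau$ and the fixed auxiliary functions.

Take a real even $\rho_0\in C_c^\infty(-h/2,h/2)$ with unit $L_2$-norm, and put $\rho=\rho_0*\rho_0$. Then $\rho\in C_c^\infty(-h,h)$ and $|\rho|\le\rho(0)=1$. The function $\psi(\omega)=\frac1{2\pi}\int\rho(s)e^{i\omega s}ds$ is an even nonnegative Schwartz function with integral $1$. It is analytic, so its zeros are isolated. Hence
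\[
M(s)=2\int_s^\infty\psi(\omega)\,d\omega
\]
is strictly decreasing, $M(0)=1$ and $M(s)+M(-s)=2$. For $\Omega>0$ put
\begin{equation}\label{eq:m}
m(\omega)=2\int\frac{\sin\Omega s}{\pi s}\,\rho(s)e^{i\omega s}\,ds=M(\omega-\Omega)-M(\omega+\Omega).
\end{equation}
This function is even and takes values in $[0,2]$. Our symbol is
\[
Z(\omega)=i\omega+\Omega\,m(\omega)e^{-i\omega T}.
\]

\begin{lemma}\label{lem:symbol}
There is $C_0\ge1$ such that for all sufficiently large $\Omega$ with $e^{-i\Omega T}=i$ we have $1/Z\in\mathcal A$ and
\[
|Z|\ge\Omega/C_0,\qquad|Z'|\le C_0\Omega,\qquad\|1/Z\|_*\le C_0\,\Omega^{-1}\ln\Omega .
\]
\end{lemma}

\begin{proof}
The bound for $Z'$ holds because $M'$ is bounded. For the other claims we invert $Z$ separately on three frequency ranges, as in the classical proof of Wiener's lemma.

We need two auxiliary functions. The triangular wave
\[
b_1(s)=\frac8{\pi^2}\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^2}\sin\frac{(2l+1)\pi s}{2},
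\]
familiar from the proof of Bernstein's inequality, equals $s$ on $[-1,1]$ and has $\|b_1\|_*\le1$. Let $b_2$ be a smooth function equal to $1/(is)$ for $|s|\ge1$. Then $b_2\in W^{1,2}(\R)\subset\mathcal A$.

Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $M_S(s)=\chi(s-S+1)M(s)$ equals $M(s)$ for $s\ge S$ and vanishes for $s\le S-1$. It tends to zero in $W^{1,2}(\R)$ as $S\to\infty$. Fix $S\ge1$, independent of $\Omega$, such that
\[
\|M_S\|_*\le\tfrac14\quad\text{and}\quad4\|b_2\|_*\|M_S\|_*\le\tfrac12 .
\]
For $R\ge2$ put $\chi_R(\omega)=\chi(R-|\omega|)$. Integration by parts bounds its inverse Fourier transform by $C\min\{R,|t|^{-1},t^{-2}\}$. Therefore $\|\chi_R\|_*\le C\ln R$.

\emph{Low frequencies.} For $|\omega|\le\Omega-S$ we have $m(\omega)=2-M_S(\Omega-\omega)-M_S(\Omega+\omega)$. On this range $Z=2\Omega e^{-i\omega T}(1-u_1)$, where
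\[
u_1(\omega)=\tfrac12\big(M_S(\Omega-\omega)+M_S(\Omega+\omega)\big)-\tfrac i2\,b_1(\omega/\Omega)e^{i\omega T},\qquad\|u_1\|_*\le\tfrac34 .
\]
Hence $|Z|\ge\Omega/2$ there. The Neumann series for $(1-u_1)^{-1}$ shows that $\chi_{\Omega-S}/Z\in\mathcal A$, with norm at most $C\Omega^{-1}\ln\Omega$.

\emph{High frequencies.} Put $m_1(\omega)=M_S(\omega-\Omega)-M_S(\omega+\Omega)$. For $|\omega|\ge\Omega+S$ we have $m(\omega)=m_1(\omega)+m_1(-\omega)$. On this range $Z=i\omega(1+u_2)$, where
\[
u_2(\omega)=b_2(\omega/\Omega)\big(m_1(\omega)+m_1(-\omega)\big)e^{-i\omega T},\qquad\|u_2\|_*\le\tfrac12 .
\]
Hence $|Z|\ge\Omega/2$ and $1/Z=\Omega^{-1}b_2(\omega/\Omega)(1+u_2)^{-1}$ there. So $(1-\chi_{\Omega+S+1})/Z\in\mathcal A$, again with norm at most $C\Omega^{-1}\ln\Omega$.

\emph{The edge.} Since $e^{-i\Omega T}=i$, we have
\[
\frac{Z(\Omega+s)}{i\Omega}=1+\frac s\Omega+\big(M(s)-M(2\Omega+s)\big)e^{-isT}\longrightarrow1+M(s)e^{-isT}
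\]
in $C^1([-S-1,S+1])$ as $\Omega\to\infty$. The limit has no zeros: a zero would require $M(s)=1$, that is, $s=0$, where the limit equals $2$. Thus $|Z(\Omega+s)|\ge\Omega/C$ on this interval for large $\Omega$.

For $\omega=\Omega+s>0$, the function $\chi_{\Omega+S+1}-\chi_{\Omega-S}$ equals $\chi(S+1-s)-\chi(-S-s)$. This is a fixed smooth function of $s$ supported in $[-S-1,S+1]$. Its quotient by $Z(\Omega+s)$ therefore has $W^{1,2}$-norm at most $C/\Omega$. The edge near $-\Omega$ is handled by $Z(-\omega)=\overline{Z(\omega)}$. Adding the pieces gives the lemma.
\end{proof}

\subsection{The kernel and its characteristic roots}

The essential point of the next lemma is that $L$ and $\nu$ are independent parameters. Zeros are always counted with multiplicity.

\begin{lemma}\label{lem:kernel}
There are $C_1,L_0>0$ such that for all $L\ge L_0$ and $\nu>0$ there exist a real $k\in C_c^\infty(-\tau,-a)$ and a nonnegative $\Gamma\in L_1(\R)$ with
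\begin{equation}\label{eq:knorm}
\|k\|_{L_1}\le C_1L(\ln L)^2e^{-\nu a},\qquad\|\Gamma\|_{L_1}\le1/L,
\end{equation}
such that the following holds for every real $\mu$ with $|\mu-\nu|\le L$.

1) The function $\Delta_k+\mu$ has no zeros on the line $\re p=-\nu$. Moreover, $(\Delta_k(-\nu+i\omega)+\mu)^{-1}$ is the Fourier transform of a function $\Gamma_\mu$ with $|\Gamma_\mu|\le\Gamma$ almost everywhere.

2) The function $\Delta_k+\mu$ has at most $C_1L\ln L$ zeros with $\re p>-\nu$.
\end{lemma}

\begin{proof}
Choose $\Omega\in[4C_0L\ln L,\,4C_0L\ln L+2\pi/T]$ with $e^{-i\Omega T}=i$. For large $L$ we have $L\le\Omega\le L^2$, so Lemma \ref{lem:symbol} gives $\|1/Z\|_*\le1/(2L)$. Define
\begin{equation}\label{eq:kernel}
k(\theta)=-2\Omega\,e^{\nu\theta}\,\frac{\sin\Omega(\theta+T)}{\pi(\theta+T)}\,\rho(\theta+T).
\end{equation}
On its support $e^{\nu\theta}\le e^{-\nu a}$, and $\int_{-h}^h|s^{-1}\sin\Omega s|\,ds\le C\ln\Omega$. This gives the bound for $k$ in \eqref{eq:knorm}. By \eqref{eq:m},
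\[
\Delta_k(-\nu+i\omega)+\mu=Z(\omega)+\mu-\nu .
\]
Since $|Z|\ge2L$, the modulus of this expression is at least $|Z|/2\ge\Omega/(2C_0)$.

Let $Q\in L_1(\R)$ have Fourier transform $1/Z$. Item 1) and the bound for $\Gamma$ hold with the series of convolution powers
\[
\Gamma_\mu=\sum_{l\ge0}(\nu-\mu)^lQ^{*(l+1)},\qquad\Gamma=\sum_{l\ge0}L^l|Q|^{*(l+1)} .
\]

For item 2), write $\Delta_k(z-\nu)+\mu=z+(\mu-\nu)+E(z)$. The entire function $E$ is bounded in the half-plane $\re z\ge0$, and $|E(i\omega)|=\Omega m(\omega)\le2\Omega$. By the Phragm\'en--Lindel\"of principle, $|E|\le2\Omega$ in this half-plane. Hence $|\mu-\nu+E(z)|\le3\Omega$ there, and all the zeros in question lie in the half-disc $|z|<4\Omega$, $\re z>0$.

Along the semicircle, the argument of the function changes by at most $2\pi$. Along the diameter, its logarithmic derivative is bounded by $2C_0^2$, so the argument changes by at most $16C_0^2\Omega$. The argument principle gives at most $1+3C_0^2\Omega$ zeros.
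\end{proof}

\section{Existence of inertial manifolds}\label{sec:im}

\subsection{A frequency condition in the supremum norm}

We work with \eqref{eq:par}. Equation \eqref{eq:main} is the case $\X=\R^n$, $A=0$, $\alpha=0$. The usual contraction argument (see \cite{HVL,TW}) shows that \eqref{eq:par} generates a semiflow in $\E$. Its maps $\varphi^t$ are Lipschitz uniformly on bounded time intervals, and they are of class $C^1$ when $f$ is.

Let $Kx_t$ denote the integral term in \eqref{eq:par}, and consider the linear problem
\begin{equation}\label{eq:lin}
\dot x(t)+Ax(t)=Kx_t+\xi(t).
\end{equation}
It splits into the equation $\dot x+Ax=\xi$ in $\ker P_\lambda$ and $N(\lambda)$ scalar retarded equations. The latter have characteristic functions $\Delta_k+\mu$, where $\mu\le\lambda$ runs over the eigenvalues of $A$ with multiplicity. Assume that $0<\nu<\lambda$ and that none of these functions vanishes on the line $\re p=-\nu$. Let $j$ be the total number of their zeros to the right of it.

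Define the Green function $G(t)$ as follows. On the eigenspace of $\mu\le\lambda$, the function $e^{\nu t}G(t)$ is the inverse Fourier transform of $(\Delta_k(-\nu+i\omega)+\mu)^{-1}$. On $\ker P_\lambda$, put $G(t)=e^{-At}$ for $t>0$ and $G(t)=0$ for $t<0$. Since $e^{\nu t}G(t)$ decays exponentially as $|t|\to\infty$, the quantity
\[
g(\nu')=\int_\R e^{\nu't}\|G(t)\|_{\mathcal L(\X;\X_\alpha)}\,dt
\]
is finite and continuous for $\nu'$ near $\nu$.

Let $\mathcal C_\nu$ and $\mathcal C_\nu^-$ be the spaces of continuous $\X_\alpha$-valued functions, on $\R$ and on $(-\infty,0]$ respectively, with finite norm $\|x\|_\nu=\sup e^{\nu t}|x(t)|_\alpha$. We use the following standard facts.
\begin{description}
\item[(L1)] There is a bounded projector $\Pi$ of rank $j$ in $\E$ with these properties for $\xi=0$. The map $x\mapsto x_0$ is an isomorphism from the space of solutions in $\mathcal C_\nu^-$ onto $\Pi\E$; we denote its inverse by $\zeta\mapsto u^\zeta$. A forward solution satisfies $\sup_{t\ge0}e^{\nu t}|x(t)|_\alpha<\infty$ if and only if $\Pi x_0=0$.
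\item[(L2)] If $\xi$ is piecewise continuous and $e^{\nu t}|\xi(t)|$ is bounded on $\R$, then $G*\xi\in\mathcal C_\nu$ solves \eqref{eq:lin}, and $\|G*\xi\|_\nu\le g(\nu)\sup e^{\nu t}|\xi(t)|$.
\end{description}
For the scalar components, these facts and the decay of $G$ follow from the spectral decomposition in \cite[Chapter 7]{HVL} and the Green function theorem in \cite[Section 4]{MP}. On $\ker P_\lambda$ they follow from $\nu<\lambda$. Both facts remain true, with the same $\Pi$ and $G$, for all $\nu'$ near $\nu$.

The next theorem is a version of the classical Lyapunov--Perron construction. We prove it because we need it for general Lipschitz functionals, which need not have the form \eqref{eq:lure}. The use of two weights for differentiability follows A.~Vanderbauwhede and S.A.~van Gils \cite{VvG}.

\begin{theorem}\label{th:LP}
In the above setting, suppose that
\begin{equation}\label{eq:gain}
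|f(\phi_1)-f(\phi_2)|\le\ell\max_{-\tau\le\theta\le0}e^{\nu\theta}|\phi_1(\theta)-\phi_2(\theta)|_\alpha\quad\text{and}\quad\ell g(\nu)<1 .
\end{equation}
Then \eqref{eq:par} has an inertial manifold of dimension $j$ with exponent $\nu$. It is normally hyperbolic if $f$ is of class $C^1$.
\end{theorem}

\begin{proof}
Fix $\nu'\in(0,\nu)$ close to $\nu$ with $\ell g(\nu')<1$. By \eqref{eq:gain},
\[
e^{\nu t}|f(x_t)-f(y_t)|\le\ell\|x-y\|_\nu ,
\]
and the same inequality holds with $\nu'$ in place of $\nu$. Let $\mathbf 1_-$ be the indicator function of $(-\infty,0]$.

\emph{The graph.} By (L1) and (L2), a function $x\in\mathcal C_\nu^-$ solves \eqref{eq:par} with $\Pi x_0=\zeta$ if and only if
\begin{equation}\label{eq:LP}
x=u^\zeta+G*\big(\mathbf 1_-f(x_\cdot)\big)\quad\text{on }(-\infty,0].
\end{equation}
Indeed, the convolution solves the homogeneous equation for $t>0$ and lies in $\mathcal C_\nu$, so $\Pi$ annihilates its segment at $t=0$. The right-hand side of \eqref{eq:LP} is a contraction both in $\mathcal C_\nu^-$ and in $\mathcal C_{\nu'}^-\subset\mathcal C_\nu^-$. So there is a unique solution $x^\zeta$, and $\zeta\mapsto x^\zeta\in\mathcal C_{\nu'}^-$ is Lipschitz. The map $\Phi(\zeta)=x^\zeta_0$ gives (IM1).

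Continue $x^\zeta$ forward in time. Every time shift of it restricts to a solution in $\mathcal C_\nu^-$. Hence $\varphi^t(\mathfrak A)=\mathfrak A$. By uniqueness in \eqref{eq:LP}, the inverse of $\varphi^t|_{\mathfrak A}$ is the Lipschitz map $v\mapsto x^{\Pi v}_{-t}$. This proves (IM2).

\emph{Tracking.} Let $x$ be the solution with $x_0=v$. With $\chi$ as in Section \ref{sec:kernel}, put $w=\chi x$ and extend it by zero to negative times. Then $w$ solves \eqref{eq:lin} on $\R$ with
\[
\xi(t)=\dot\chi(t)x(t)+\chi(t)\big(Kx_t+f(x_t)\big)-Kw_t
\]
for $t>0$, and with $\xi(t)=0$ for $t\le0$. The difference $f(w_t)-\xi(t)$ equals $f(0)$ for $t\le0$, vanishes for $t\ge1+\tau$, and is bounded by $C(1+\|v\|)$ in between. By contraction, the equation
\[
z=G*\big(f(w_\cdot+z_\cdot)-\xi\big)
\]
has a solution $z\in\mathcal C_\nu$ with $\|z\|_\nu\le C(1+\|v\|)$. The function $w+z$ solves \eqref{eq:par} on $\R$. It equals $z$ for $t\le0$ and $x+z$ for $t\ge1$. Thus $v^*=z_0$ belongs to $\mathfrak A$ and satisfies (IM3).

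\emph{Differentiability.} Let $f$ be of class $C^1$ and put $x=x^\zeta$. Each linear map $f'(\phi)$ satisfies the Lipschitz bound in \eqref{eq:gain}. So for $\eta\in\Pi\E$ the equation
\[
y=u^\eta+G*\big(\mathbf 1_-f'(x_\cdot)y_\cdot\big)
\]
has a unique solution in $\mathcal C_\nu^-$. It is linear in $\eta$, and $\|y\|_{\nu'}\le C\|\eta\|$ uniformly in $\zeta$.

Put $d=x^{\zeta+\eta}-x$ and $R(t)=f(x_t+d_t)-f(x_t)-f'(x_t)d_t$. Subtracting the equations gives
\[
\|d-y\|_\nu\le C\sup_{t\le0}e^{\nu t}|R(t)| .
\]
Since $\|d\|_{\nu'}\le C\|\eta\|$, the supremum over $t\le-t_0$ is at most $Ce^{-(\nu-\nu')t_0}\|\eta\|$. For fixed $t_0$, the supremum over $[-t_0,0]$ is $o(\|\eta\|)$, because $f'$ is continuous and $\{x_t:-t_0\le t\le0\}$ is compact. Hence $D\Phi(\zeta)\eta=y_0$. The same splitting, applied to $(f'(x_t^{\zeta_1})-f'(x_t))y_t$ as $\zeta_1\to\zeta$, shows that $D\Phi$ is continuous.

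\emph{Normal hyperbolicity.} Consider the variational equation along the complete trajectory in $\mathfrak A$ through $v$. By the previous step, $\mathcal T_v$ consists of the segments $y_0$ of its solutions in $\mathcal C_\nu^-$, and these satisfy $\|y\|_{\nu'}\le C\|y_0\|$ uniformly in $v$. Therefore $\|(D\varphi^t(v)|_{\mathcal T_v})^{-1}\|\le Ce^{\nu't}$.

Let $\mathcal N_v$ consist of those $y_0$ whose forward solution satisfies $\sup_{t\ge0}e^{\nu t}|y(t)|_\alpha<\infty$. This family of subspaces is invariant. A vector in $\mathcal T_v\cap\mathcal N_v$ gives a solution $y\in\mathcal C_\nu$. By (L1) and (L2), it satisfies $y=G*(f'(x_\cdot)y_\cdot)$, so $y=0$.

Now apply the tracking argument to the variational equation. For each $y_0\in\E$ it gives $y_0^*\in\mathcal T_v$ with
\[
\|D\varphi^t(v)(y_0-y_0^*)\|\le Ce^{-\nu t}\|y_0\|\quad\text{for }t\ge0,
\]
where $C$ is independent of $v$. Thus $\E=\mathcal T_v\oplus\mathcal N_v$. If $y_0\in\mathcal N_v$, then $y_0^*=0$, so $\|D\varphi^t(v)|_{\mathcal N_v}\|\le Ce^{-\nu t}$. This bound shows that $\mathcal N_v$ is closed, and (NH) holds with $\delta=\nu-\nu'$.
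\end{proof}

\begin{remark}
For \eqref{eq:main} with $k=0$ we have $g(\nu)=1/\nu$ and $j=n$. If $f\in\Lip(\sigma,\Lambda)$ with $\sigma>0$, the choice $\nu=1/\sigma$ turns \eqref{eq:gain} into the Ryabov--Driver condition $e\sigma\Lambda<1$. Theorem \ref{th:sharp} concerns the parameters beyond this threshold.
\end{remark}

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:par}}

\begin{proof}[Proof of Theorem \ref{th:par}]
Put $\sigma_\alpha=\sigma/(1-\alpha)$. Choose $a\in(\sigma_\alpha,\tau)$ and $\varkappa\in(0,a-\sigma_\alpha)$. Since $\alpha<1$, the constant
\[
C_\alpha=2+\int_0^\infty\sup_{s\ge1}(2s)^\alpha e^{-st/2}\,dt
\]
is finite. For large $\nu$, let $k$ be given by Lemma \ref{lem:kernel} with
\[
L=\lambda=2\nu+\big(2C_\alpha\Lambda e^{\nu\sigma}\big)^{1/(1-\alpha)} .
\]
Every eigenvalue $\mu\le\lambda$ of $A$ satisfies $|\mu-\nu|\le L$, and every $\mu>\lambda$ satisfies $\mu-\nu\ge\mu/2$. The operator $G(t)$ is diagonal in an orthonormal eigenbasis of $A$. Using the majorant $\Gamma$ on the range of $P_\lambda$, we obtain
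\begin{equation}\label{eq:g}
g(\nu)\le\frac{(1+\lambda)^\alpha}{\lambda}+\int_0^\infty\sup_{\mu\ge\lambda}(2\mu)^\alpha e^{-\mu t/2}\,dt\le C_\alpha\lambda^{\alpha-1}\le\frac{1}{2\Lambda e^{\nu\sigma}} .
\end{equation}
So every $f\in\Lip(\sigma,\Lambda)$ satisfies \eqref{eq:gain} with $\ell=\Lambda e^{\nu\sigma}$. Theorem \ref{th:LP} gives an inertial manifold, and $j\le C_1N(\lambda)\lambda\ln\lambda$ by Lemma \ref{lem:kernel}.

As $\nu\to\infty$, we have $\lambda=e^{\nu\sigma_\alpha+o(\nu)}$. By \eqref{eq:knorm},
\[
\|k\|_{L_1}\le e^{-\nu(a-\sigma_\alpha)+o(\nu)}\le e^{-\varkappa\nu}
\]
for large $\nu$. It remains to take $\nu=\varkappa^{-1}\ln(1/\eps)$. If $\sigma=0$, then $\lambda=2\nu+\mathrm{const}\le C\ln(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply the preceding proof with $\X=\R^n$, $A=0$ and $\alpha=0$. The kernel does not depend on $n$. Since $\beta>\sigma/(\tau-\sigma)$, we can choose $a$ and $\varkappa$ so that $\sigma/\varkappa<\beta$. Then
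\[
j\le C_1n\lambda\ln\lambda=n\,\eps^{-\sigma/\varkappa+o(1)}\le n\eps^{-\beta}
\]
for small $\eps$. Put $\eps'=\frac12\Lambda e^{-\nu(\tau-\sigma)}$. Each $f\in\Lip(\sigma,\Lambda)+\Lip(\tau,\eps')$ satisfies the Lipschitz bound in \eqref{eq:gain} with $\ell=\frac32\Lambda e^{\nu\sigma}$. By \eqref{eq:g} we have $\ell g(\nu)\le\frac34$, so Theorem \ref{th:LP} applies.
\end{proof}

\subsection{Proof of Theorem \ref{th:generic}}

For \eqref{eq:main}, the quantity $g(\nu)$ equals
\[
g_k(\nu)=\big\|1/\Delta_k(-\nu+i\,\cdot\,)\big\|_* .
\]
We put $g_k(\nu)=\infty$ if $\Delta_k$ has a zero on the line $\re p=-\nu$. If a kernel $k'$ vanishes outside $[-\sigma,0]$, then the restriction of $\Delta_{k+k'}-\Delta_k$ to this line has $\mathcal B$-norm at most $e^{\nu\sigma}\|k'\|_{L_1}$. The Neumann series therefore gives
\begin{equation}\label{eq:pert}
g_{k+k'}(\nu)\le\frac{g_k(\nu)}{1-q}\quad\text{whenever}\quad q=e^{\nu\sigma}\|k'\|_{L_1}\,g_k(\nu)<1 .
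\end{equation}

For $l=1,2,\dots$ put $\sigma_l=\tau(1-1/l)$ and
\[
\mathcal U_l=\big\{k\in L_1(-\tau,0):\ l\,e^{\nu\sigma_l}g_k(\nu)<1\text{ for some }\nu>l\big\}.
\]
This set is open by \eqref{eq:pert} with $\sigma=\tau$.

To prove that it is dense, take a kernel $k'$ vanishing outside $[-\sigma,0]$ for some $\sigma\in[\sigma_l,\tau)$. Such kernels are dense in $L_1(-\tau,0)$. Put $\Lambda=2l+\|k'\|_{L_1}$. The construction leading to \eqref{eq:g} provides an arbitrarily small kernel $k$ and a number $\nu>l$ with $2\Lambda e^{\nu\sigma}g_k(\nu)\le1$. Then $q\le1/2$ in \eqref{eq:pert}, and
\[
l\,e^{\nu\sigma_l}g_{k+k'}(\nu)\le l/\Lambda<1 .
\]
So $k+k'\in\mathcal U_l$. By the Baire theorem, $\mathcal R=\bigcap_l\mathcal U_l$ is a dense $G_\delta$-set.

Let $k\in\mathcal R$ and $\sigma<\tau$. For each $l$, take $\nu>l$ from the definition of $\mathcal U_l$. For large $l$ we have $\Lip(\sigma,\Lambda)\subset\Lip(\sigma_l,l)$. Theorem \ref{th:LP}, applied with $\ell=le^{\nu\sigma_l}$ and any $\lambda>\nu$, gives item 1).

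For item 2), there is $C_2$ independent of $\nu$ such that $\|\widetilde A_p\|,\|\widetilde C_p\|\le C_2e^{\nu\sigma}$ on the line $\re p=-\nu$. For large $l$, on the same line, $|\Delta_k(p)|\ge1/g_k(\nu)>le^{\nu\sigma}$. If also $l>C_2$, then $\widetilde A_p-\Delta_k(p)I$ is invertible there and
\[
\|W_k(p)\|\le\frac{C_2\|\widetilde B\|}{l-C_2}.
\]
The right-hand side tends to zero as $l\to\infty$. \qed

\section{Lower bounds for the dimension and equations of neutral type}\label{sec:sharp}

\subsection{Dimension at an equilibrium}

Equation \eqref{eq:sine} generates a semiflow of $C^1$-maps in $\E=C([-\tau,0];\R)$. At an equilibrium, the eigenvalues of the generator of the linearized semigroup are the zeros of the characteristic function, and their algebraic multiplicities are the orders of these zeros (see \cite{HVL,KVL}).

\begin{lemma}\label{lem:equil}
Suppose that \eqref{eq:sine} has a normally hyperbolic inertial manifold of dimension $j$. Then for each equilibrium $v$ there is $\gamma\le0$ such that exactly $j$ characteristic roots at $v$ satisfy $\re p\ge\gamma$.
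\end{lemma}

\begin{proof}
The manifold is closed by (IM1), so it contains $v$ by (IM2) and (IM3). The subspaces $\mathcal T_v$ and $\mathcal N_v$ are invariant under $U(t)=D\varphi^t(v)$. We pass to complexifications.

Let $\gamma$ be the minimum of $0$ and the real parts of the eigenvalues of the generator of $U(t)|_{\mathcal T_v}$. The maximum in (NH) is then at least $e^{-\gamma t}$, so
\[
\|U(t)|_{\mathcal N_v}\|\le Ce^{(\gamma-\delta)t}.
\]
The projector onto $\mathcal N_v$ along $\mathcal T_v$ commutes with $U(t)$, so it maps each generalized eigenspace into itself. A nonzero generalized eigenvector with $\re p\ge\gamma$ cannot decay at the above rate. Hence all generalized eigenspaces with $\re p\ge\gamma$ lie in $\mathcal T_v$. By the choice of $\gamma$, they span it.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}

Below, all constants and smallness requirements depend only on $\sigma,\tau,\Lambda$ and $c$.

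On a constant function $x$ we have $|r(x)|\le\eps(1+|x|)$. By the intermediate value theorem, \eqref{eq:sine} has equilibria $x_+=O(\eps)$ and $x_-=\pi+O(\eps)$. After multiplication by $e^{p\sigma}$, their characteristic functions are
\[
H_\pm(p)=p(e^{p\sigma}-c)\mp\Lambda-R_\pm(p),
\]
where $R_\pm(p)=\Lambda(\cos x_\pm\mp1)+e^{p\sigma}r'(x_\pm)e^{p\cdot}$. The functions $R_\pm$ are entire and real on the real axis, and
\begin{equation}\label{eq:R}
|R_\pm(p)|\le C_3\eps\max\big\{e^{\sigma\re p},\,e^{-(\tau-\sigma)\re p}\big\}.
\end{equation}
Suppose there is a normally hyperbolic inertial manifold of dimension $j$. Let $\gamma_\pm\le0$ be given by Lemma \ref{lem:equil}.

\emph{Step 1: parity forces a negative real root.} For real $p\ge0$ we have
\[
e^{-p\sigma}H_\pm(p)\ge(1-c)p-\Lambda-C_3\eps .
\]
So for small $\eps$ all nonnegative zeros lie in $[0,p_0]$, where $p_0=(\Lambda+1)/(1-c)$. On this interval, $p(e^{p\sigma}-c)$ increases from $0$ to at least $\Lambda+1$, with derivative at least $1-c$. By \eqref{eq:R} and the Cauchy estimates, $R_\pm=O(\eps)$ in $C^1([0,p_0])$. Therefore $H_+$ has exactly one nonnegative zero, which is simple, and $H_-$ has none.

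Nonreal zeros come in conjugate pairs, and each $H_\pm$ has exactly $j$ zeros with $\re p\ge\gamma_\pm$. As $j$ cannot be both odd and even, for one of the two signs $H_\pm$ has a real zero $p_*\in[\gamma_\pm,0)$. We fix this sign.

\emph{Step 2: this root lies far to the left.} We claim that $c\le e^{p_*\sigma}$. This is trivial for $c=0$. If $c>0$, then \eqref{eq:R} gives
\[
\frac{H_\pm(z+2\pi il/\sigma)}{2\pi il/\sigma}\longrightarrow e^{z\sigma}-c
\]
locally uniformly in $z$ as the integer $l$ tends to infinity. By the Hurwitz theorem, $H_\pm$ has infinitely many zeros whose real parts tend to $\sigma^{-1}\ln c$. Since $j$ is finite, we get $p_*\ge\gamma_\pm\ge\sigma^{-1}\ln c$, which is the claim.

It follows that $|p_*(e^{p_*\sigma}-c)|\le|p_*|e^{p_*\sigma}\le1/(e\sigma)$. From $H_\pm(p_*)=0$ and \eqref{eq:R} we obtain
\begin{equation}\label{eq:far}
C_3\eps\,e^{-(\tau-\sigma)p_*}\ge\eta,\qquad\text{where }\eta=\Lambda-\frac1{e\sigma}>0 .
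\end{equation}
If $\sigma=\tau$, the left-hand side equals $C_3\eps$. If $c>0$, it is at most $C_3\eps\,c^{-(\tau-\sigma)/\sigma}$. In both cases \eqref{eq:far} fails for small $\eps$. This proves item 2).

\emph{Step 3: many roots lie to its right.} Now let $c=0$ and $\sigma<\tau$. For integers $l\ge1$ put
\[
\omega_l=\frac{2\pi l\mp\pi/2}{\sigma},\qquad p_l=\frac1\sigma\ln\frac\Lambda{\omega_l}+i\omega_l,\qquad B_l=\{p:|p-p_l|\le1/\sigma\}.
\]
The discs $B_l$ are pairwise disjoint. Since $ie^{i\omega_l\sigma}=\pm1$, we have
\[
pe^{p\sigma}=\pm\Lambda\,\frac{p}{i\omega_l}\,e^{(p-p_l)\sigma},
\]
and $p/(i\omega_l)\to1$ uniformly on $B_l$ as $l\to\infty$. So there is $l_0$, independent of $\eps$, such that for $l\ge l_0$ the disc $B_l$ lies in the left half-plane and
\[
\big|pe^{p\sigma}\mp\Lambda e^{(p-p_l)\sigma}\big|<\Lambda/8\quad\text{on }B_l .
\]

On $B_l$ we also have $e^{-(\tau-\sigma)\re p}\le(e\omega_l/\Lambda)^{(\tau-\sigma)/\sigma}$. Hence there is $c_1>0$ such that
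\begin{equation}\label{eq:disc}
C_3\eps\,e^{-(\tau-\sigma)\re p}<\min\{\Lambda/8,\eta\}\quad\text{on }B_l\quad\text{for }l_0\le l\le c_1\eps^{-\sigma/(\tau-\sigma)} .
\end{equation}
For these $l$, the function $H_\pm$ differs from $\pm\Lambda(e^{(p-p_l)\sigma}-1)$ by less than $\Lambda/4$ on $B_l$. For $|z|=1$ we have $|e^z-1|\ge3-e>1/4$. By Rouch\'e's theorem, each of these discs contains a zero of $H_\pm$.

Comparing \eqref{eq:disc} with \eqref{eq:far}, we see that all these zeros satisfy $\re p>p_*\ge\gamma_\pm$. Therefore $j\ge c_1\eps^{-\sigma/(\tau-\sigma)}-l_0$. This gives item 1) with $c_0=c_1/2$ and sufficiently small $\eps_0$. \qed

\section{Discussion}\label{sec:disc}

For retarded equations with delays shorter than $\tau$, failure of the frequency inequality is never robust under perturbations with memory $\tau$. The reason is that the line $\re p=-\nu$ can be moved arbitrarily far to the left, where the longest delay dominates however small its coefficient is. In the neutral equation \eqref{eq:sine}, the essential spectrum stops the line at $\re p=\sigma^{-1}\ln c$. This is the exponent $a_D$ of \cite{AnikushinFT}, and it makes the obstruction robust.

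Our theorems do not provide an inertial manifold for the unperturbed equation. By Theorem \ref{th:sharp}, the dimension of a normally hyperbolic manifold must in general diverge as $\eps\to0$. Note also that the perturbation is small as an operator on the phase space, while the kernel \eqref{eq:kernel} oscillates rapidly and need not be small in the uniform norm.

Several questions remain open. We do not know whether $\beta=\sigma/(\tau-\sigma)$ is admissible in Theorem \ref{th:main}, up to a constant factor, when $\sigma>0$. We also do not know whether the restriction $\sigma<(1-\alpha)\tau$ in Theorem \ref{th:par} is necessary for $\alpha>0$. Finally, the gap between $\nu'$ and $\nu$ in our construction is narrow, and it would be interesting to decide whether small perturbations can always produce inertial manifolds of class $C^2$ for smooth $f$.

\end{document}
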